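# The Capacity of Kernel PCA with a Learned Kernel Is Doubly Logarithmic in the Number of Unlabeled Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that combines $p$ base kernels, runs kernel PCA for the combined kernel on $u$ unlabeled points, and fits a linear classifier to the top $r$ components. The combination is chosen using the labels. We ask how the capacity of this learner grows with the amount of *unlabeled* data. For every distribution, and with no eigengap assumption, we show that its fat-shattering dimension at margin $\rho$ is with high probability
$$O\Big(r+p\log\Big(\frac1\tau\log\frac u\rho\Big)\Big).$$
Here $\tau$ is a lower bound on the variance of the retained components, and $u$ is at least a fixed power of $1/\tau$. A matching lower bound shows that the dependence on $r$, $p$, $\tau$ and $u$ is optimal. The term $p\log\log u$ comes from the randomness of the sample. For a worst-case sample it becomes $p\log u$. With the exact covariance, one component of a combination of two kernels can shatter $\Omega(1/\tau)$ points.

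## 1 Introduction

Many methods of nonlinear dimensionality reduction are kernel PCA (KPCA) for a suitable kernel (Ham et al., 2004). When the reduced data feed a classifier, it is natural to let the labels choose that kernel. Mohri, Rostamizadeh and Storcheus (2015) formalized this as *coupled nonlinear dimensionality reduction*. An unlabeled sample of size $u$ defines a rank-$r$ projection for each vector $\mu$ of $p$ kernel weights. A labeled sample of size $m\ll u$ then selects $\mu$ and a linear classifier.

Only $p+r$ numbers are fitted to the labels. However, the projection comes from a $u\times u$ eigenvalue problem, so its dependence on $\mu$ can become more intricate as $u$ grows. Does more unlabeled data give the learner more room to overfit, and how much?

This question does not arise in the analysis of Mohri et al. They project with the sum of the base covariance operators, acting on orthogonal subspaces, so the weights only reorder a fixed list of eigenfunctions. We study KPCA of the combined kernel itself. Its covariance contains cross terms between base kernels, and its eigenfunctions move with $\mu$.

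We show that the capacity does grow with $u$, at the rate $p\log\log u$. For example, for every $D$ there are two kernels and a distribution whose leading population component shatters $D$ points with margin of order $D^{-1/2}$. The leading *empirical* component shatters only $O(\log D+\log\log u)$ points at that margin. It reaches $D$ when $u$ is doubly exponential in $D$.

Three kinds of earlier results apply to this class.

- Bounds for learning kernels (Srebro and Ben-David, 2006; Cortes et al., 2010) ignore the projection and are polynomial in $1/\rho$.
- Perturbation arguments, as used by Mohri et al., need an eigengap. Here the gap would have to hold for every weight vector that the learner may choose.
- Algebraic bounds for parameter tuning (Goldberg and Jerrum, 1995; Bartlett et al., 2022; Le et al., 2026; Nguyen and Nguyen, 2026) pay for the degree of the defining polynomials, which grows with $u$. They hold for every unlabeled sample, and we show that no such bound can improve on $p\log u$.

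Section 2 defines the hypothesis set. Section 3 proves the upper bound, and Section 4 proves the lower bounds. Sections 5 and 6 discuss the consequences for model selection.

## 2 Learning scenario

The learner receives a sample $S$ of $m$ labeled points drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. It also receives an independent sample $U=(x'_1,\dots,x'_u)$ drawn i.i.d. from the marginal $\mathcal D_{\mathcal X}$.

The base kernels $K_1,\dots,K_p$ are positive semidefinite and satisfy $K_k(x,x)\le1$. They have measurable feature maps $\Phi_k$ into separable Hilbert spaces. Let $\mathcal M=\{\mu\in\mathbb R^p:\mu\ge0,\ \|\mu\|_1\le1\}$. The kernel $\sum_k\mu_kK_k$ has the feature map $\Phi_\mu=(\sqrt{\mu_1}\Phi_1,\dots,\sqrt{\mu_p}\Phi_p)$. Its covariance operator under a distribution $Q$ is
$$C_{Q,\mu}=\mathbb E_{x\sim Q}[\Phi_\mu(x)\otimes\Phi_\mu(x)].$$
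This operator has trace at most one, and we write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues.

Fix $r\ge1$ and $\tau\in(0,1/2]$. Let $\Pi_{Q,\mu}$ be the projection onto the eigenspaces with eigenvalue greater than $\max(\tau,\lambda_{r+1})$. This is the usual rank-$r$ projection, except that components of variance at most $\tau$, and components tied with $\lambda_{r+1}$, are dropped. The hypothesis set is
$$H_Q=\big\{x\mapsto\langle w,\Pi_{Q,\mu}\Phi_\mu(x)\rangle:\ \|w\|\le1,\ \mu\in\mathcal M\big\}.$$
We write $C_{U,\mu}$ and $H_U$ when $Q$ is the empirical distribution of $U$.

**Definition 1.** Points $x_1,\dots,x_m$ are *$\rho$-shattered* by $H$ if there are thresholds $c_i$ such that, for every $y\in\{\pm1\}^m$, some $h\in H$ satisfies $y_i(h(x_i)-c_i)\ge\rho$ for all $i$. The largest such $m$ is $\mathrm{fat}_\rho(H)$.

Throughout, $\rho\in(0,1]$, logarithms are natural, and $\lesssim$ hides an absolute constant.

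We also use kernel matrices. For $s\in\mathbb C^p$, put $K_s=\sum_ks_kK_k$ and
$$T_s=\tfrac1u\big[K_s(x'_i,x'_j)\big]_{i,j},\qquad \mathbf k_s(x)=\tfrac1{\sqrt u}\big(K_s(x,x'_i)\big)_i.$$
Both are linear in $s$. Their trace norm and Euclidean norm satisfy
$$\|T_s\|_{\rm tr}\le\|s\|_1,\qquad\|\mathbf k_s(x)\|\le\|s\|_1.\tag{1}$$
For $s\ge0$, let $P_s$ project onto the eigenspaces of $T_s$ with eigenvalue greater than $1$.

With $Zw=u^{-1/2}(\langle w,\Phi_\mu(x_i')\rangle)_i$, we have $C_{U,\mu}=Z^*Z$ and $T_\mu=ZZ^*$. Suppose $\|w\|\le1$ and $w$ lies in the eigenspaces of $C_{U,\mu}$ above a level $\theta\in(0,1]$. Then $w=Z^*a'$, where $a'$ lies in the corresponding eigenspaces of $T_\mu$ and $\theta\|a'\|^2\le1$. Taking $s=\mu/\theta$ and $a=\theta a'$ gives
$$\langle w,\Phi_\mu(x)\rangle=a^\top P_s\mathbf k_s(x),\qquad\|a\|\le1.\tag{2}$$

## 3 Generalization bound

The argument has two steps. Sampling opens a gap of size polynomial in $1/u$ within $O(p)$ eigenvalues of any cutoff, for all $\mu$ at once. A gap $\Delta$ then costs only $p\log\log(1/\Delta)$ in dimension.

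**Lemma 3.1.** *There is an absolute constant $c_0$ such that, if $u\ge\tau^{-c_0}$, the following holds with probability at least $1-1/u$. For all $\mu\in\mathcal M$ and $t\in[\tau,1]$, the operator $C_{U,\mu}$ has fewer than $50p$ eigenvalues in $[t-1/u,\,t+1/u]$, counted with multiplicity.*

The proof is in Appendix A. Gap estimates for sample covariance matrices are known for models built from independent entries (Christoffersen et al., 2025). Here the distribution is arbitrary, and the estimate must be uniform in $\mu$.

For the second step we approximate the projected kernel by a rational function of the weights. Approximating the dependence on parameters is a device also used by Balcan et al. (2020) and Bartlett et al. (2022). We need a degree that is independent of $u$ and polylogarithmic in the inverse gap.

**Lemma 3.2.** *Let $\kappa\ge2$ and $\gamma,\epsilon\in(0,1/2]$. Call $s\ge0$ admissible if $\|s\|_1\le\kappa$ and $T_s$ has no eigenvalue in $(1-\gamma,1+\gamma)$. For any $U$, there are real polynomials $f$ and $g_{x,x'}$ of degree at most $N\lesssim\kappa\log^3\frac{\kappa}{\gamma\epsilon}$ such that, for all admissible $s$ and all $x,x'$,*
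$$f(s)>0,\qquad\Big|\mathbf k_s(x)^\top P_s\mathbf k_s(x')-\frac{g_{x,x'}(s)}{f(s)}\Big|\le\epsilon.$$

**Proof.** We first approximate a step function, following Newman (1964). Let $\xi_l=2^l\gamma$ for $0\le l\le\log_2(\kappa/\gamma)$. Let $q$ be the least integer with $9^{-q}\le\epsilon/(2\kappa^2)$, and define
$$\pi(y)=\prod_l(y+\xi_l)^{2q},\qquad R(t)=\frac{\pi(t-1)}{\pi(t-1)+\pi(1-t)}.$$
The degree $\ell$ of $\pi$ is even, and $\ell\lesssim\log(\kappa/\epsilon)\log(\kappa/\gamma)$.

Every $y\in[\gamma,\kappa]$ lies in some $[\xi_l,2\xi_l]$, so $\pi(-y)/\pi(y)\le9^{-q}$. Hence $\|R(T_s)-P_s\|\le9^{-q}$ for admissible $s$. By (1), replacing $P_s$ with $R(T_s)$ costs at most $\epsilon/2$. Note also that $0\le R\le1$ on the real line.

If $\operatorname{Re}y>0$, then $|\pi(y)|>|\pi(-y)|$. Thus all roots of the denominator have real part $1$, and
$$R(t)=\frac12\prod_{i=1}^\ell\frac{t-a_i}{t-z_i},\qquad|a_i|\le\kappa,\quad\operatorname{Re}z_i=1.$$
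Define polynomials in $s$ by
$$F(s)=\prod_i\det(I-T_s/z_i),$$
$$G(s)=\tfrac12\,\mathbf k_s(x)^\top\prod_i\Big[\frac{a_iI-T_s}{z_i}\operatorname{adj}(I-T_s/z_i)\Big]\mathbf k_s(x').$$
For real $s$, both are real, $F>0$, and $G/F=\mathbf k_s(x)^\top R(T_s)\mathbf k_s(x')$.

For any matrix $A$, the singular values satisfy $\sigma_j(I+A)\le1+\sigma_j(A)$. This gives the classical bound $\exp\|A\|_{\rm tr}$ on both $|\det(I+A)|$ and $\|\operatorname{adj}(I+A)\|$. For complex $s$ with $\|s\|_1\le2\kappa$, we obtain
$$|F(s)|,\ |G(s)|\le2\kappa^2(3\kappa e^{2\kappa})^\ell\le e^{4\kappa\ell}.$$
Let $f$ and $g_{x,x'}$ be the truncations of $F$ and $G$ to total degree $N$. Apply Cauchy's estimate to $\zeta\mapsto F(\zeta s)$ and $\zeta\mapsto G(\zeta s)$ on $|\zeta|=2$. For $\|s\|_1\le\kappa$, both truncation errors are at most $\eta=2^{-N}e^{4\kappa\ell}$.

It remains to bound $F$ from below. For an eigenvalue $t$ of an admissible $T_s$,
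$$|1-t/z_i|\ge\min(1,|1-t|)\ge\gamma^{2t}.$$
The last step uses $1-t\ge4^{-t}$ when $t\le1/2$, and $|1-t|\ge\gamma$ otherwise. Since the eigenvalues sum to at most $\kappa$, we get $F(s)\ge\gamma^{2\kappa\ell}$.

Take the least $N$ with $\eta\le\epsilon\gamma^{2\kappa\ell}/(8\kappa^2)$. It has the stated size, and $f\ge F/2$. Since $|G/F|\le\kappa^2$,
$$|g_{x,x'}/f-G/F|\le2\eta(1+\kappa^2)/F\le\epsilon/2.\qquad\blacksquare$$

For $\Delta\in(0,1/2]$, let $H(n,\tau,\Delta)$ consist of the functions $\langle w,\Phi_\mu(\cdot)\rangle$ with $\mu\in\mathcal M$ and $\|w\|\le1$ for which some $\theta\in[\tau,1]$ satisfies two conditions:

- $C_{U,\mu}$ has no eigenvalue in $(\theta-\Delta,\theta+\Delta)$;
- its eigenspaces above $\theta$ span a space of dimension at most $n$ that contains $w$.

**Lemma 3.3.** *For any $U$,*
$$\mathrm{fat}_\rho\big(H(n,\tau,\Delta)\big)\lesssim n+p\log\Big(\frac1\tau\log\frac e{\rho\Delta}\Big).$$

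**Proof.** By the trace bound we may assume $n\le1/\tau$. Apply Lemma 3.2 with $\kappa=1/\tau$, $\gamma=\Delta$ and $\epsilon=\rho^2/8$.

Let $x_1,\dots,x_m$ be shattered with thresholds $c_i$, and let $h$ realize a labeling $y$. By (2), $h(x_i)=a^\top\Psi_i$, where $\Psi_i=P_s\mathbf k_s(x_i)$ and $s$ is admissible. The $\Psi_i$ span a space of dimension at most $n$.

Choose a minimizer $\alpha$, of smallest support, of
$$\tfrac12\Big\|a-\sum_j\alpha_j\Psi_j\Big\|^2+\tfrac\rho4\|\alpha\|_1.$$
Comparison with $\alpha=0$ gives $\|\alpha\|_1\le2/\rho$. The optimality conditions give
$$\Big|h(x_i)-\sum_j\alpha_j\Psi_i^\top\Psi_j\Big|\le\rho/4\quad\text{for all }i.$$
The vectors in the support are linearly independent. Otherwise we could move along a dependence, keeping the objective constant, until a coordinate vanished. So $\alpha$ has at most $n$ nonzero entries.

Replacing each $\Psi_i^\top\Psi_j$ by $g_{x_i,x_j}(s)/f(s)$ adds an error of at most $\rho/4$. Therefore
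$$y_i\Big(\sum_j\alpha_jg_{x_i,x_j}(s)-c_if(s)\Big)>0\quad\text{for all }i.$$
The polynomials do not depend on $y$. Lemma B.1, with $k=n+1$, gives $m\lesssim n+1+p\log(2(n+1)N)$, which proves the claim. $\blacksquare$

Combining Lemmas 3.1 and 3.3 gives the main result. Define
$$d(\rho)=r+p\log\Big(\frac1\tau\log\frac u\rho\Big).$$

**Theorem 3.4.** *Let $u\ge\tau^{-c_0}$. For any base kernels and any distribution, with probability at least $1-1/u$ over $U$,*
$$\mathrm{fat}_\rho(H_U)\lesssim d(\rho)\quad\text{for all }\rho\in(0,1].$$

**Proof.** Work on the event of Lemma 3.1. Fix $\mu$ and let $t=\max(\tau,\lambda_{r+1}(C_{U,\mu}))$. The interval $[t-1/u,t]$ lies above $\tau/2$, so it contains at most $2/\tau$ eigenvalues. It therefore contains an open interval of length $\tau/(3u)$ with no eigenvalue. Let $\theta$ be its midpoint.

At most $r$ eigenvalues exceed $t$, so at most $r+50p$ exceed $\theta$. Their eigenspaces contain the range of $\Pi_{U,\mu}$. Hence
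$$H_U\subseteq H\big(r+50p,\ \tau/2,\ \tau/(6u)\big),$$
and Lemma 3.3 applies. $\blacksquare$

Let $R(h)$ denote the classification error, and $\widehat R_{S,\rho}(h)$ the fraction of $S$ with margin less than $\rho$.

**Theorem 3.5.** *Let $u\ge\tau^{-c_0}$ and fix $\rho$. With probability at least $1-\delta-1/u$ over $S$ and $U$, every $h\in H_U$ satisfies*
$$R(h)\le\widehat R_{S,\rho}(h)+c\sqrt{\frac{d(\rho)}m}+3\sqrt{\frac{\log(2/\delta)}{2m}},$$
*where $c$ is an absolute constant.*

**Proof.** Condition on a sample $U$ satisfying Theorem 3.4. Let $\mathcal L$ be the class of losses $\phi(yh(x))$, where $\phi(v)=\min(1,\max(0,1-v/\rho))$. Since $\phi$ is monotone and $1/\rho$-Lipschitz,
$$\mathrm{fat}_t(\mathcal L)\le\mathrm{fat}_{t\rho}(H_U)\lesssim d(\rho)\log(e/t),\qquad0<t<1.$$
Mendelson and Vershynin (2003, Theorem 1) show that a class bounded by one has $L_2$ entropy at scale $t$ of order at most $\mathrm{fat}_{c't}\log(2/t)$. This holds under any probability measure, with $c'>0$ absolute. Dudley's integral then bounds the empirical Rademacher complexity:
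$$\widehat{\mathfrak R}_S(\mathcal L)\lesssim\sqrt{\frac{d(\rho)}m}\int_0^1\log(e/t)\,dt\lesssim\sqrt{\frac{d(\rho)}m}.$$
With probability $1-\delta$, every expected loss exceeds its empirical value by at most $2\widehat{\mathfrak R}_S(\mathcal L)+3\sqrt{\log(2/\delta)/(2m)}$ (see Koltchinskii and Panchenko, 2002). Finally, $\phi$ lies between the zero-one loss and the margin loss. $\blacksquare$

In place of $d(\rho)$, the bound of Cortes et al. (2010) has $(\log p)/\rho^2$, and that of Srebro and Ben-David (2006) has $\widetilde O(p+1/\rho^2)$. The first remains preferable for large margins and many kernels, but neither benefits from a small $r$. If a gap $\Delta$ is assumed, the Davis–Kahan theorem and a grid on $\mathcal M$ give order $r+p\log(1/(\rho\Delta))$. Lemma 3.3 improves the dependence on both $\rho$ and $\Delta$ exponentially, and Theorem 3.4 removes the gap assumption.

## 4 Lower bounds

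We first show that one kernel weight can steer the leading component through arbitrarily many sign patterns. A related universality result for *eigenvalues* of affine matrix families is due to Cook et al. (2025). We need to control eigenvectors, with bounded kernels and an explicit gap.

If $Q$ has finite support, $C_{Q,\mu}$ has the same nonzero eigenvalues as the matrix $[\sqrt{Q(x)Q(x')}K_\mu(x,x')]$. A unit eigenvector $v$ of this matrix, with eigenvalue $\lambda>0$, corresponds to a unit eigenvector $w$ with
$$\langle w,\Phi_\mu(x)\rangle=\lambda^{-1/2}\sum_{x'}\sqrt{Q(x')}\,v(x')K_\mu(x,x').\tag{3}$$
On the support, this equals $\sqrt{\lambda/Q(x)}\,v(x)$.

**Lemma 4.1.** *Let $p\ge2$, $b\ge1$, $D=(p-1)b$ and $n=(p-1)2^b(D+1)$. Put $\alpha=\frac1{4(D+1)}$ and $\omega=\frac1{100n}$. Let $\mathcal X$ consist of main points $x_0,\dots,x_D$ and $n$ auxiliary points. Suppose $Q$ gives each main point a mass in $[\alpha,4\alpha]$ and each auxiliary point a mass at least $\omega$.*

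*There are $p$ base kernels with the following property. For every $y\in\{\pm1\}^D$, with $y_0=1$, some $\mu\in\mathcal M$ satisfies*
$$\lambda_1(C_{Q,\mu})\ge\frac1{16D},\qquad\log\frac1{\lambda_1-\lambda_2}\lesssim4^b\log(2^bp),$$
*and has a leading unit eigenvector $w$ with $y_i\langle w,\Phi_\mu(x_i)\rangle\ge\frac1{6\sqrt D}$ for $0\le i\le D$.*

**Proof.** Put $q=p-1$, $N=2^b$ and $L=qN^2/\omega$.

*Interpolation.* Let $M_{aj}=(1-aj/L)^{-1}\in[1,2]$ for $1\le a,j\le N$. Cauchy's determinant formula gives $\det M\ge L^{-N(N-1)/2}$. Each cofactor is at most $(2N)^N\le L^N$ in absolute value. So the entries of $M^{-1}$ are bounded by $L^{N^2}$.

Split the coordinates $1,\dots,D$ of $\mathbb R^{D+1}$ into $q$ groups of size $b$. Let $y^{k1},\dots,y^{kN}$ list the sign vectors on group $k$, extended by zero. Define
$$A_{kj}=\sum_a(M^{-1})_{ja}\big(e_0(y^{ka})^\top+y^{ka}e_0^\top\big).$$
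Then $\|A_{kj}\|\le\Gamma:=L^{N^2+1}$, and
$$\sum_jM_{aj}A_{kj}=e_0(y^{ka})^\top+y^{ka}e_0^\top.\tag{4}$$

*Kernels.* Let $\eta^2=\omega^2/(8qN)$ and $B_{kj}=\eta(I+A_{kj}/\Gamma)^{1/2}$. Place these blocks side by side to form a $(D+1)\times n$ matrix $B$, so that $\|B\|\le\omega/2$. Its columns are indexed by the auxiliary points.

For $k\le q$, let $W_k$ be diagonal, equal to $j\omega/N$ on auxiliary block $(k,j)$ and zero elsewhere. Let
$$W_p=\begin{pmatrix}\alpha I&B\\B^\top&\omega I\end{pmatrix}.$$
These matrices are positive semidefinite, since $\omega\le\alpha/50$. The kernels $K_k(x,x')=W_k(x,x')/\sqrt{Q(x)Q(x')}$ have diagonal at most one.

*Weights.* Write the target labeling as $\bar y=(0,y_1,\dots,y_D)=\sum_ky^{ka_k}$. By (4),
$$\Sigma:=\sum_{k,j}M_{a_kj}B_{kj}^2=\beta I+\frac{\eta^2}\Gamma\big(e_0\bar y^\top+\bar ye_0^\top\big)$$
for a scalar $\beta$. Its top eigenvalue $\varsigma\le\omega^2/2$ has eigenvector $v_0=(e_0+\bar y/\sqrt D)/\sqrt2$ and gap at least $\eta^2/\Gamma$.

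Let $z>\alpha$ solve $(z-\alpha)(z-\omega)=\varsigma$. Then $\zeta:=z-\omega$ lies in $[\alpha/2,\alpha]$. Set
$$t_k=\frac{\zeta a_kN}{L\omega}\le\frac1q,\qquad\mu=\tfrac12(t_1,\dots,t_q,1),\qquad W=W_p+\sum_{k\le q}t_kW_k.$$
The kernel $K_\mu$ corresponds to the matrix $W/2$.

*Spectrum.* The auxiliary block $Z$ of $zI-W$ equals $(\zeta/M_{a_kj})I$ on block $(k,j)$. Hence $Z\succeq(\alpha/4)I$ and $BZ^{-1}B^\top=\Sigma/\zeta$. It follows that
$$zI-W=J^\top\begin{pmatrix}(\varsigma I-\Sigma)/\zeta&0\\0&Z\end{pmatrix}J,\qquad J=\begin{pmatrix}I&0\\-Z^{-1}B^\top&I\end{pmatrix}.$$
Here $\|Z^{-1}B^\top\|\le1$ and $\|J^{-1}\|\le2$. Thus $z$ is the top eigenvalue of $W$, with gap at least $\eta^2/(4\Gamma)$. Since $L$ and $1/\eta$ are polynomial in $Np$, both eigenvalue claims follow.

The eigenvector is $(v_0,Z^{-1}B^\top v_0)$, of norm at most $\sqrt2$. By (3), the margin at each main point is at least
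$$\sqrt{\frac{\alpha/2}{4\alpha}}\cdot\frac1{2\sqrt D}\ge\frac1{6\sqrt D}.\qquad\blacksquare$$

Such a construction survives sampling once the sample resolves its gap.

**Lemma 4.2.** *Suppose the feature spaces are finite-dimensional. Suppose also that leading unit eigenvectors of operators $C_{Q,\mu}$ realize all labelings of a set with margin $\rho_0$, each with $\lambda_1\ge2\tau$ and $\lambda_1-\lambda_2\ge\Delta$. If $U$ is i.i.d. from $Q$ and $u\ge(6p/(\Delta\rho_0))^4$, then with probability at least $1-u^{-1/2}$, $H_U$ realizes all these labelings with margin $\rho_0/2$.*

**Proof.** Let $E$ be the difference between the empirical and population covariances of $(\Phi_1,\dots,\Phi_p)$. Then $\|C_{U,\mu}-C_{Q,\mu}\|\le\|E\|$ for all $\mu\in\mathcal M$, and $\mathbb E\|E\|_{\rm HS}^2\le p^2/u$. With the stated probability, $\|E\|\le pu^{-1/4}\le\Delta\rho_0/6$.

Each leading eigenvalue then stays simple and above $\tau$. By the Davis–Kahan theorem (Yu et al., 2015), each leading unit eigenvector moves by at most $2^{3/2}\|E\|/\Delta\le\rho_0/2$, for a suitable choice of sign. $\blacksquare$

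**Theorem 4.3.** *There are absolute constants $c_1>0$ and $c_2\ge c_0$ with the following property. Suppose*
$$p\ge2,\qquad\tau\le\frac{c_1}{r+p^3+p\log\log u},\qquad u\ge\tau^{-c_2},\qquad\frac1u\le\rho\le\tau.$$
*Then there are base kernels and a distribution such that $\mathrm{fat}_\rho(H_U)\gtrsim d(\rho)$ with probability at least $1-u^{-1/2}$.*

For example, take $\rho=\tau=1/\log u$, with $u$ large in terms of $p$ and $r$. The worst-case dimension is then $\Theta(r+p\log\log u)$.

**Proof.** Since $\rho\ge1/u$, we have $d(\rho)\lesssim\max\{r,\ p\log(1/\tau),\ p\log\log u\}$. It suffices to attain the largest of the three terms.

For $r$, let every base kernel be the identity kernel on $r$ equally likely points. Except with probability $re^{-u/(8r)}$, all empirical frequencies are at least $1/(2r)>\tau$. All $r$ directions are then retained, and the points are shattered with margin $r^{-1/2}\ge\rho$.

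For $p\log(1/\tau)$, apply Lemma C.1 with $N$ the largest power of two not exceeding $\tau^{-1/3}$. Its eigenvalue and margin are at least $2\tau$, and its gap is at least a fixed power of $\tau$. Lemma 4.2 applies when $c_2$ is large.

If $p\log\log u$ is the largest term, then $p\le1/\tau\le\log u$. Apply Lemma 4.1 with $b=\lfloor\frac14\log_2\log u\rfloor$, mass $0.99/(D+1)$ on each main point, and mass $\omega$ on each auxiliary point. Its gap satisfies $\log(1/\Delta)\lesssim\sqrt{\log u}\,\log\log u$. So the sample size condition of Lemma 4.2 holds once $u$ exceeds an absolute constant. For small $c_1$, we also have $\tau\le1/(32D)$ and $\rho\le1/(12\sqrt D)$. Hence $D\gtrsim p\log\log u$ points are shattered. $\blacksquare$

The last construction also bounds the number of labels needed by any algorithm. Label $x_1,\dots,x_D$ uniformly at random, and label all other points $+1$. Some $h\in H_U$ has margin $\rho$ on $99\%$ of the distribution. Yet a learner with $m\le D/2$ labels has expected error at least $\frac12\cdot\frac D2\cdot\frac{0.99}{D+1}>0.12$, even if it knows the marginal.

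We next show that the randomness of $U$ is essential. The upper bound below is a count in the style of Goldberg and Jerrum (1995).

**Proposition 4.4.** *Every sample $U$ of size $u$ satisfies $\mathrm{fat}_\rho(H_U)\lesssim(p+r)\log(2u)$. Conversely, let $p\ge2$, $u\ge(10p)^4$ and $D=(p-1)\lfloor\frac14\log_2u\rfloor$. There are kernels and a sample of size $u$ with $\mathrm{fat}_\rho(H_U)\ge D$ for $r=1$, $\tau=1/(32D)$ and $\rho=1/(6\sqrt D)$.*

**Proof.** For the upper bound, assume $r\le u$ and let $x_1,\dots,x_m$ be shattered with thresholds $c_i$. By (2), each hypothesis satisfies
$$h(x_i)=\sum_j\alpha_j\,\mathbf k_\mu(x_i)^\top P\,\mathbf k_\mu(x_j),$$
where $P$ projects onto the retained eigenspaces of $T_\mu$ and $\alpha$ has at most $r$ nonzero entries.

Let $\chi$ be a large multiple of the polynomial whose roots are the retained eigenvalues. The inverse of $M=I+\chi(T_\mu)^2$ is then arbitrarily close to $P$. Apply Lemma B.1 to the entries $\mathbf k_\mu(x_i)^\top\operatorname{adj}(M)\mathbf k_\mu(x_j)$ and $-c_i\det M$. They are polynomials of degree $O(ru)$ in $\mu$ and the $r+1$ coefficients of $\chi$, which gives the bound.

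For the converse, use Lemma 4.1 with $b=\lfloor\frac14\log_2u\rfloor$, so that $100n\le100p^24^b\le u$. Take $\lceil\alpha u\rceil$ copies of each main point and $\lceil\omega u\rceil$ copies of each auxiliary point. Fill the remaining places with auxiliary points. The empirical distribution satisfies the assumptions on $Q$. $\blacksquare$

The growth with $u$ can be observed on a single distribution.

**Corollary 4.5.** *Let $D\ge2$, $r=1$, $\tau=1/(32D)$ and $\rho=1/(12\sqrt D)$. There are two kernels and a distribution $Q$ with $\mathrm{fat}_\rho(H_Q)\ge D$ such that, for an i.i.d. sample of size $u\ge3$:*

1. *with probability at least $1-1/u$, $\mathrm{fat}_\rho(H_U)\lesssim\log D+\log\log u$;*
2. *if $\log\log u\ge cD$ for a large absolute constant $c$, then $\mathrm{fat}_\rho(H_U)\ge D$ with probability at least $1-u^{-1/2}$.*

**Proof.** Use Lemma 4.1 with $p=2$ and $b=D$. The first claim follows from Theorem 3.4 if $u\ge\tau^{-c_0}$, and from Proposition 4.4 otherwise. The second follows from Lemma 4.2. $\blacksquare$

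## 5 Discussion

Mohri et al. (2015) point out that the sensitivity of a spectral projection is inversely proportional to the eigengap. Lemma 3.3 shows that capacity depends on the gap far more weakly. Near a small gap the eigenspace may turn quickly, but to fit many labelings it must turn many times.

A common way to analyze KPCA is to compare the empirical projection with the population projection. Corollary 4.5 shows that, for a learned kernel, the population class can have exponentially larger dimension than the empirical class. Sampling noise regularizes the problem by breaking up the nearly equal eigenvalues on which Lemma 4.1 depends.

The exponent $c_0$ is large, and we have not optimized it. For $u<\tau^{-c_0}$, Proposition 4.4 gives the bound $O((p+r)\log(1/\tau))$. The lower bounds use specially designed kernels, and we claim tightness only in the range of Theorem 4.3.

## 6 Algorithm

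Theorem 3.5 gives a rule for choosing the rank, the variance threshold and the margin from the data. Let $\tau=2^{-i}\ge u^{-1/c_0}$ and $\rho=2^{-j}$, with $i,j\ge1$. One application of Lemma 3.1, at the smallest threshold, covers all these choices.

Assign confidence $\delta/(8r^2i^2j^2)$ to the triple $(r,i,j)$. Since $\log(rij)\lesssim d(\rho)$, Theorem 3.5 holds for all triples at once with a larger absolute constant $c$. Structural risk minimization therefore selects $(r,\tau,\rho,\mu,w)$ to minimize
$$\widehat R_{S,\rho}(h)+c\sqrt{\frac{r+p\log\big(\tau^{-1}\log(u/\rho)\big)}m}.$$
The rule needs no estimate of an eigengap and no lower bound on the kernel weights. It is nonconvex, and we make no claim about its running time.

## 7 Conclusion

When labels choose the kernel of KPCA, the size of the unlabeled sample enters the capacity of the learner. Its worst-case contribution is of order $p\log\log u$ for an i.i.d. sample, and it can reach $p\log u$ for an arbitrary sample. The coupled learner thus behaves almost like a model with $p+r$ parameters, without any eigengap assumption.

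## A Proof of Lemma 3.1

Call a matrix *$(D,\epsilon)$-degenerate* if it has at least $D$ singular values at most $\epsilon$. We use two tools.

The first is Zaitsev's (1987) coupling, in the form of Berthet and Mason (2006, inequality (1.1)). Let $\xi_i\in\mathbb R^k$ be independent and centered, with $\|\xi_i\|\le B$. For each $\delta>0$, their sum can be coupled to a centered Gaussian vector of the same covariance so that their distance exceeds $\delta$ with probability at most
$$c_3k^2\exp\big(-c_4\delta/(k^2B)\big).$$
The constants $c_3,c_4>0$ are absolute.

The second is a weak form of the generalized Minami estimate (Minami, 1996; Combes et al., 2009). We include a proof.

**Lemma A.1.** *Let $A$ be a symmetric $d\times d$ matrix and $g$ a standard Gaussian vector. Then $A+\operatorname{diag}(g)$ is $(D,\epsilon)$-degenerate with probability at most $(\epsilon d^2)^D$.*

**Proof.** Let $M=A+\operatorname{diag}(g)$, and suppose $\|Mv\|\le\epsilon\|v\|$ on a $D$-dimensional subspace. In a basis matrix for this subspace, choose a set $I$ of $D$ rows of maximal absolute determinant. By Cramer's rule, for each $i\in I$ there is a vector $v$ with
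$$v_i=1,\qquad v_j=0\ \ (j\in I\setminus\{i\}),\qquad\|v\|_\infty\le1,\qquad\|Mv\|\le\epsilon\sqrt d.$$

Fix $I$ and condition on the coordinates of $g$ outside $I$. The existence of such a $v$ now depends only on $g_i$. Suppose $g_i$ and $g_i'$ both qualify, with matrices $M,M'$ and vectors $v,v'$. Then
$$|g_i-g_i'|=|v'^\top(M-M')v|\le2\epsilon d.$$
So each $g_i$, $i\in I$, must lie in a fixed interval of Gaussian measure at most $\epsilon d$. Independence and a union bound over $I$ finish the proof. $\blacksquare$

**Proof of Lemma 3.1.** We take $c_0$ large. Since $\tau\le1/2$, this also makes $u$ large. At most $2/\tau$ eigenvalues exceed $\tau/2$, so we may assume $p\le1/\tau$. Put $D=50p$.

By (1) and Weyl's inequality, the eigenvalues are $1$-Lipschitz in $\mu$ for the $\ell_1$ norm. Take $1/u$-nets of $\mathcal M$ and $[\tau,1]$. Together they give at most $(1+2u)^pu\le u^{2p+1}$ pairs. It suffices to show, for a fixed pair $(\mu,t)$, that the event
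$$\mathcal E=\{C_{U,\mu}\text{ has at least }D\text{ eigenvalues in }[t-3/u,\,t+3/u]\}$$
has probability at most $u^{-2p-2}$.

*Step 1: reduction to finite dimension.* Write $\widehat C=C_{U,\mu}$ and $C=\mathbb E\widehat C$. Let $P$ project onto the eigenspaces of $C$ above $\tau/2$. Its rank $d$ is at most $2/\tau$. Let $\widehat C_P$ and $C_P$ be the compressions to its range.

Put $\eta=u^{-2/5}$. We have $\mathbb E\|\widehat C-C\|_{\rm HS}\le u^{-1/2}$. By McDiarmid's inequality, $\|\widehat C-C\|\le\eta$ except with probability $e^{-u^{1/5}/8}$.

Suppose this bound and $\mathcal E$ both hold. Let $v$ be a unit vector in the span of the $D$ eigenvectors. Then $\|(C-t)v\|\le2\eta$, so $\|v-Pv\|\le4\eta/\tau\le1/2$. Since $PC(I-P)=0$,
$$\|(\widehat C_P-t)Pv\|\le\frac3u+\frac{4\eta^2}\tau\le u^{-3/4}\|Pv\|.$$
Thus $d\ge D$, and $\widehat C_P-tI$ is $(D,u^{-3/4})$-degenerate.

*Step 2: Gaussian approximation.* Let $Y=P\Phi_\mu(x)$, viewed in $\mathbb R^d$. Then $\|Y\|\le1$ and $\mathbb EYY^\top=C_P\succeq(\tau/2)I$. Apply the coupling to the centered matrices $Y_iY_i^\top-C_P$, with $k\le d^2$, $B=2$ and $\delta=u^{1/4}$. Except with probability $c_3d^4\exp(-c_4u^{1/4}/(2d^4))$,
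$$\|\sqrt u(\widehat C_P-C_P)-G\|\le u^{-1/4},$$
where $G$ is a centered Gaussian symmetric matrix with the covariance of $YY^\top$.

Let $A=\sqrt u(C_P-tI)$. Outside the two exceptional events, $\mathcal E$ implies that $A+G$ is $(D,2u^{-1/4})$-degenerate.

Put $G'=G+g_0C_P$, with $g_0$ an independent standard Gaussian. Since $\Pr(|g_0|\le u^{-1/4})\ge u^{-1/4}/3$,
$$\Pr\big[A+G\text{ is }(D,2u^{-1/4})\text{-degenerate}\big]\le3u^{1/4}\Pr\big[A+G'\text{ is }(D,3u^{-1/4})\text{-degenerate}\big].\tag{5}$$
The covariance $\Gamma$ of $G'$ is the uncentered second moment of $YY^\top$. That is, $\langle M,\Gamma M\rangle=\mathbb E(Y^\top MY)^2$ for symmetric $M$.

*Step 3: extracting independent rank-one noise.* Almost surely $YY^\top$ lies in the range of $\Gamma$. For $yy^\top$ in this range, put $\ell(y)=\langle yy^\top,\Gamma^+yy^\top\rangle$, where $\Gamma^+$ is the pseudoinverse. Then $\mathbb E\ell(Y)=\operatorname{rank}\Gamma\le d^2$. By Cauchy–Schwarz,
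$$(y^\top My)^2\le\ell(y)\langle M,\Gamma M\rangle.\tag{6}$$

Let $\Omega$ be the compact set of such $y$ with $\|y\|\le1$ and $\ell(y)\le4d^2/\tau$. Markov's inequality gives $\Pr(Y\notin\Omega)\le\tau/4$. Hence $\mathbb E[YY^\top\mathbf 1_{Y\in\Omega}]\succeq(\tau/4)I$.

Choose $V=[y_1,\dots,y_d]$, with columns in $\Omega$, of maximal absolute determinant. Every $y\in\Omega$ equals $Va$ with $\|a\|_\infty\le1$, so $yy^\top\preceq d\,VV^\top$. Therefore $\|V^{-1}\|^2\le4d/\tau$.

Let $\sigma^2=\tau/(4d^3)$. By (6), $\sigma^2\sum_i(y_i^\top My_i)^2\le\langle M,\Gamma M\rangle$ for all symmetric $M$. So $G'$ has the law of
$$\sigma V\operatorname{diag}(g)V^\top+G'',$$
where $g$ is standard Gaussian and $G''$ is an independent Gaussian symmetric matrix.

Condition on $G''$. If $A+G'$ is $(D,3u^{-1/4})$-degenerate, then
$$\operatorname{diag}(g)+\sigma^{-1}V^{-1}(A+G'')V^{-\top}$$
is $(D,\epsilon)$-degenerate with $\epsilon=24d^{5/2}\tau^{-3/2}u^{-1/4}$. For large $c_0$, $\epsilon d^2\le u^{-1/8}$. Lemma A.1 bounds the probability of this event by $u^{-D/8}$.

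Combining this with (5),
$$\Pr(\mathcal E)\le e^{-u^{1/5}/8}+c_3d^4e^{-c_4u^{1/4}/(2d^4)}+3u^{1/4-50p/8}.$$
Since $p\le u^{1/c_0}$ and $d\le2u^{1/c_0}$, each term is at most $u^{-2p-2}/3$ when $c_0$ is large. $\blacksquare$

## B Lemma B.1 with proof

We use Warren's (1968) theorem: $m\ge p$ real polynomials of degree at most $N$ in $p$ variables attain at most $(4eNm/p)^p$ sign vectors in $\{\pm1\}^m$.

**Lemma B.1.** *Let $A(s)$ be an $m\times(m+1)$ matrix of real polynomials of degree at most $N$ in $s\in\mathbb R^p$, with $N\ge1$. Suppose that for every $y\in\{\pm1\}^m$ there are $s$ and a vector $\alpha$ with at most $k$ nonzero entries such that $y_i(A(s)\alpha)_i>0$ for all $i$. Then $m\lesssim k+p\log(2kN)$.*

**Proof.** Assume $m\ge\max(k,p)$. Fix $y$ and a witness $(s,\alpha)$. We may take the columns indexed by the support $J$ of $\alpha$ to be linearly independent. The polyhedron
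$$\{\beta\in\mathbb R^J:\ y_i(A_J(s)\beta)_i\ge1\text{ for all }i\}$$
is nonempty and contains no line. It therefore has a vertex $A_{IJ}(s)^{-1}y_I$, for a set $I$ of $|J|$ rows. Thus $y$ is the sign vector of
$$\det(A_{IJ}(s))\;A_J(s)\operatorname{adj}(A_{IJ}(s))\,y_I.$$
For fixed $(I,J,y_I)$, these are $m$ polynomials in $s$ of degree at most $2kN$. Counting the triples and applying Warren's theorem,
$$2^m\le2^k\Big(\frac{e(m+1)}k\Big)^{2k}\Big(\frac{8ekNm}p\Big)^p.$$
Take logarithms, and use $a\log(m/a)\le m/10+2a$ for $a=k$ and $a=p$. $\blacksquare$

## C Lemma C.1 with proof

**Lemma C.1.** *Let $p\ge2$, $q=\lfloor p/2\rfloor$ and $N=2^b$. There are $p$ finite-dimensional base kernels, a distribution $Q$ and $qb$ points with the following property. Every labeling of the points is realized with margin $1/(6q\sqrt N)$ by a leading unit eigenvector of some $C_{Q,\mu}$ with*
$$\lambda_1\ge\frac1{4q^2N},\qquad\lambda_1-\lambda_2\ge\frac1{48q^3N^5}.$$

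**Proof.** Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^{qN}$. Let $Q$ be uniform on the standard basis $e_{kj}$, where $1\le k\le q$ and $1\le j\le N$. Put $\eta=1/(12q^2N^4)$.

For each $k$, take two kernels of the form $\frac12x^\top(\Lambda+\eta\mathbf 1\mathbf 1^\top)x'$. The matrix $\Lambda$ is diagonal and vanishes outside group $k$. Its entry at $(k,j)$ is $\cos(j/N)$ for the first kernel and $\sin(j/N)$ for the second. If $p$ is odd, the last kernel is zero.

Given $a_1,\dots,a_q\in\{1,\dots,N\}$, give pair $k$ the weights $\cos(a_k/N)/(2q)$ and $\sin(a_k/N)/(2q)$. The combined kernel is $x^\top Wx'/(4q)$, where
$$W=\Lambda_a+\eta'\mathbf 1\mathbf 1^\top,\qquad\Lambda_a=\operatorname{diag}\Big(\cos\frac{j-a_k}N\Big),\qquad q\eta\le\eta'\le2q\eta.$$
The nonzero eigenvalues of $C_{Q,\mu}$ are those of $W/(4q^2N)$.

The entries of $\Lambda_a$ equal $1$ at the coordinates $(k,a_k)$ and are at most $1-1/(3N^2)$ elsewhere. The top eigenvalue $z$ of $W$ lies in $[1+\eta',1+\eta'qN]$. The second is at most $1$, by interlacing. This proves the eigenvalue claims.

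The leading unit eigenvector $v$ is proportional to $(zI-\Lambda_a)^{-1}\mathbf 1$. It takes a common value $v_*>0$ at the coordinates $(k,a_k)$. Its other entries are positive and at most $3N^2(z-1)v_*\le v_*/(2N)$. In particular, $v_*\ge1/\sqrt{2q}$.

Let $y^1,\dots,y^N$ list $\{\pm1\}^b$, and define $x_{ki}=N^{-1/2}\sum_jy^j_ie_{kj}$. By (3), the leading component is $h(x)=\sqrt{z/(4q)}\,v^\top x$. Therefore
$$y_i^{a_k}h(x_{ki})\ge\frac1{2\sqrt q}\cdot\frac{v_*}{2\sqrt N}\ge\frac1{6q\sqrt N}.$$
Varying $a_1,\dots,a_q$ gives all labelings. $\blacksquare$
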